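# Non-Convex Optimal Growth under Stationary Shocks: Stability Results for the Set of Stationary Optimal Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An aggregative economy with a non-convex technology can have many steady states. If utility is concave without being strictly so, an optimal program need not settle at any one of them. The basic stability result for this situation is due to Mitra and Ray (1984, Theorem 6.1). They consider a deterministic discounted model with bounded growth, a continuous increasing production function and a concave utility function. They prove that the distance from the optimal stock to the *set* of stationary optimal stocks tends to zero.

The deterministic theory has since been developed by Kamihigashi and Roy (2006, 2007), who admit discontinuous technologies and irreversible investment. For *linear* utility, the first of these papers shows that an optimal path is strictly monotone until it reaches a steady state, and that it either tends to zero or reaches a steady state in finite time.

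Under uncertainty, the known stability theorems need more structure. The convex model of Brock and Mirman (1972) was extended to non-convex technologies by Majumdar, Mitra and Nyarko (1989) and by Nishimura, Rudnicki and Stachurski (2006). These papers use independent shocks, smoothness and strictly concave utility. The theory of monotone Markov processes dispenses with smoothness (see Dubins and Freedman (1966), Hopenhayn and Prescott (1992), Foss, Shneer, Thomas and Worrall (2018), and Kamihigashi and Stachurski (2026)). But it fixes one policy, and its splitting or contraction conditions serve to make the limit distribution unique. Flandoli, Gess and Scheutzow (2017) obtain convergence in probability to a stationary solution, again for systems with a single limit distribution. To our knowledge, there is no stochastic counterpart of the Mitra–Ray theorem, which permits any number of steady states and any way of choosing among optimal actions.

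This paper supplies one, and also sharpens the deterministic theorem. Throughout, stocks are bounded, the technology is continuous and non-decreasing in the stock, and utility is bounded, continuous and concave in consumption. We assume no differentiability, no Inada condition and no splitting condition. Discontinuous technologies and unbounded growth are not covered. We consider three settings: (a) no shocks; (b) arbitrary stationary shocks; (c) Markovian shocks.

In setting (a), an optimal program either converges or lies *exactly* in the set of stationary optimal stocks from some date on. The number of periods it spends at distance $\varepsilon$ or more from this set has a bound independent of the program and of the initial stock. Suppose further that investment is reversible and that production and utility are strictly increasing. Then every optimal program converges to a *single* stationary optimal stock, unless the discount factor lies in a countable set determined by the production function.

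Our main result concerns setting (b). With probability one, every optimal program has time-average distance zero from the set of stocks held, at the same date and after the same shocks, by stationary optimal programs. The expected average distance tends to zero uniformly over all optimal programs and initial stocks. The shocks need not be Markovian or ergodic, and ties may be broken in any history-dependent way. An example with independent shocks shows that averaging cannot be removed: both almost sure convergence and convergence in probability can fail.

In setting (c), we suppose that the transition probabilities of the shocks converge in total variation. We then obtain convergence in probability, without averaging, for every optimal program that follows a time-invariant monotone policy. This covers the least and the greatest optimal programs, and hence the optimal program whenever it is unique. A second example shows that ergodicity of the shocks would not suffice. It also shows that the set cannot be replaced by one stationary program, even when utility is strictly concave.

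Several tools come from earlier work. Lemma 3.2 is the exchange argument of Dechert and Nishimura (1983), in the form given by Mitra and Ray (1984, Lemma 6.1). The use of quantiles to turn an invariant random measure into stationary solutions is known for order-preserving random *maps* of the line (see Arnold (1998, Section 1.8)). We extend it to the optimal correspondence, which may have no continuous selection. Martingale arguments for stochastically monotone chains, such as the one that opens the proof of Lemma 6.1, go back to Cohn (1981) and Aldous (1983).

## 2. The Model

### 2a. Shocks

Shocks take values in a standard Borel space $S$. Let $\Omega=S^{\mathbb Z}$, with coordinates $r_t$, and let $\theta$ be the shift, so that $r_t\circ\theta=r_{t+1}$. The probability $P$ on $\Omega$ satisfies

(S.1) $P$ *is invariant under* $\theta$.

The *history* at date $t$ is $h_t=(\ldots,r_{t-1},r_t)$, and it generates the $\sigma$-field $\mathcal F_t$. We fix a regular conditional distribution $Q(h,\cdot)$ of $r_1$ given $h_0=h$.

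### 2b. Feasible Sets

Stocks lie in $I=[0,K]$. An input $x$, followed by the shock $r$, yields the output $f(x,r)$. At least $\ell(x,r)$ of this output must be carried forward, so $\ell=0$ is the case of reversible investment. We assume

(F.1) $f,\ell:I\times S\to I$ *are Borel, are continuous and non-decreasing in* $x$, *and satisfy* $\ell\le f$.

A *feasible program* $\langle x_t\rangle$ is a sequence of $\mathcal F_t$-measurable random variables $x_t:\Omega\to I$, $t\geq 0$, such that almost surely (a.s.)

$$\ell(x_{t-1},r_t)\le x_t\le f(x_{t-1},r_t),\qquad t\ge1. \tag{2.1}$$

The initial stock $x_0$ may be random. Consumption is $c_t=f(x_{t-1},r_t)-x_t$.

### 2c. Preferences

There is a discount factor $\delta\in(0,1)$, and a utility function satisfying

(U.1) $u:I\times S\to\mathbb R$ *is bounded and Borel, and* $u(\cdot,r)$ *is continuous and concave for each* $r$.

A feasible program is *optimal* if it maximizes $E\sum_{t\ge1}\delta^{t-1}u(c_t,r_t)$ among the feasible programs with the same initial stock. A *stationary optimal stock* is an $\mathcal F_0$-measurable $\xi:\Omega\to I$ such that $\langle\xi\circ\theta^t\rangle$ is an optimal program. Such a program is a *stationary optimal program*.

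Assumptions (S.1), (F.1) and (U.1) are in force throughout. The stationary model of Mitra and Ray is obtained by taking $S$ to be one point and $\ell=0$. In that case $K$ is the larger of the initial stock and a level beyond which $f(x)<x$.

## 3. Stationary Optimal Programs

### 3a. Preliminary Results

Let $r$ denote the last coordinate of the history $h$. The Bellman equation is

$$M(x,h)=\max_{\ell(x,r)\le y\le f(x,r)}\big[u(f(x,r)-y,r)+\delta V(y,h)\big], \tag{3.1}$$

$$V(x,h)=\int M(x,(h,r'))\,Q(h,dr'). \tag{3.2}$$

Consider the bounded Borel functions of $(x,h)$ that are continuous in $x$. If $V$ is one of them, the maximum in (3.1) is continuous in $x$ by the maximum theorem. It is Borel because it equals the supremum over $y=\ell+q(f-\ell)$ with $q\in[0,1]$ rational. So (3.1)–(3.2) define a $\delta$-contraction of this space, and we let $V$ be its fixed point.

Let $\Gamma(h)$ be the set of pairs $(x,y)$ such that $y$ attains the maximum in (3.1), and write $\Gamma_t=\Gamma(h_t)$. Each $\Gamma(h)$ is compact. Let $g_-(x,h)$ and $g_+(x,h)$ be the least and the greatest maximizers. These are Borel. For instance, $g_-\le a$ exactly when $\ell\le a$ and the maximum over $[\ell,\min(a,f)]$ equals $M$.

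**Lemma 3.1:** *A feasible program is optimal if and only if $(x_{t-1},x_t)\in\Gamma_t$ a.s. for all $t\ge1$.*

*Proof:* By (3.2), $EM(x_{t-1},h_t)=EV(x_{t-1},h_{t-1})$. Hence

$$EV(x_0,h_0)-E\sum_{t\ge1}\delta^{t-1}u(c_t,r_t)=\sum_{t\ge1}\delta^{t-1}E\big[M(x_{t-1},h_t)-u(c_t,r_t)-\delta V(x_t,h_t)\big].$$

Each bracket is non-negative, and vanishes exactly when $(x_{t-1},x_t)\in\Gamma_t$. All of them vanish along the program generated from $x_0$ by $g_-$. ||

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A *sublattice* of $I^2$ is a subset closed under both operations.

**Lemma 3.2:** *Each $\Gamma(h)$ is a sublattice, and $g_-$, $g_+$ are non-decreasing in $x$.*

*Proof:* We suppress $h$ and $r$. Let $(x,y),(x',y')\in\Gamma$, with $x<x'$ and $y>y'$. Then

$$\ell(x)\le\ell(x')\le y'<y\le f(x)\le f(x'),$$

so $(x,y')$ and $(x',y)$ are feasible. The numbers $f(x)-y'$ and $f(x')-y$ lie between $f(x)-y$ and $f(x')-y'$, and the two pairs have the same sum. By concavity,

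$$u(f(x)-y')+u(f(x')-y)\ge u(f(x)-y)+u(f(x')-y'). \tag{3.3}$$

Thus the values of the maximand at $(x,y')$ and $(x',y)$ add up to at least $M(x)+M(x')$, and both pairs are in $\Gamma$. Applying this to a supposed decrease of $g_-$ or $g_+$ gives a contradiction, which proves the second assertion. ||

It follows that $g_-$ and $g_+$ generate the *least* and the *greatest* optimal programs from any initial stock. The next lemma is an elementary case of the description of sublattices in Topkis (1976).

**Lemma 3.3:** *Let $L\subset I^2$ be a sublattice containing points $(a,y)$ and $(x,b)$. Suppose it also contains a point $p$ with $p_1\le a$, $p_2\ge b$, and a point $p'$ with $p_1'\ge a$, $p_2'\le b$. Then $(a,b)\in L$.*

*Proof:* We have $(a,y)\wedge p'=(a,y')$ with $y'\le b$, and $(a,y)\vee p=(a,y'')$ with $y''\ge b$. Then $(a,b)=[(x,b)\vee(a,y')]\wedge(a,y'')$. ||

### 3b. The Random Set of Stationary Optimal Stocks

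By Lemma 3.1, an $\mathcal F_0$-measurable $\xi$ is a stationary optimal stock if and only if

$$(\xi\circ\theta^{-1},\xi)\in\Gamma_0\quad\text{a.s.} \tag{3.4}$$

It is convenient to move every date of a program back to date zero. Put $z_t=x_t\circ\theta^{-t}$, which is $\mathcal F_0$-measurable. Along an optimal program,

$$(z_{t-1}\circ\theta^{-1},z_t)\in\Gamma_0\quad\text{a.s.},\qquad t\ge1. \tag{3.5}$$

**Proposition 3.1:** *There are stationary optimal stocks $\xi^1,\xi^2,\ldots$ such that, if $G(\omega)$ is the closure of $\{\xi^i(\omega):i\ge1\}$, every stationary optimal stock $\xi$ satisfies $\xi\in G$ a.s.*

*Proof:* Along the least optimal program from zero, $z_{t+1}=g_-(z_t\circ\theta^{-1},h_0)$ and $z_1\ge z_0=0$. By Lemma 3.2 and induction, $z_t$ is non-decreasing in $t$. Since $\Gamma_0$ is closed, the limit satisfies (3.4). So stationary optimal stocks exist.

They form a subset of the separable space $L^1(P)$. Let $\langle\xi^i\rangle$ be dense in this subset. Every stationary optimal stock is then the a.s. limit of a sequence of $\xi^i$'s. ||

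The proposition determines $G$ up to a null set. Put $G_t=G\circ\theta^t$ and $d(x,G)=\inf_i|x-\xi^i|$. Thus $G_t$ is the smallest closed random set that a.s. contains the date-$t$ stock of each stationary optimal program. It is known to the planner at date $t$. By (S.1),

$$Ed(x_t,G_t)=Ed(z_t,G). \tag{3.6}$$

## 4. Asymptotic Stability when there are No Shocks

In this section $S$ is one point. Then $M=V$, there is a single compact sublattice $\Gamma$, and $G=\{x:(x,x)\in\Gamma\}$. Given an optimal program, call a date $t\ge1$ *rising* if $x_j<x_t<x_k$ whenever $j<t<k$. Call it *falling* if the reverse inequalities hold.

**Lemma 4.1:** *Along an optimal program, the dates $t\ge1$ with $x_t\notin G$ are either all rising or all falling.*

*Proof:* Let $t\ge1$ and $a=x_t\notin G$. Then $x_{t+1}\ne a$. Suppose $x_{t+1}>a$, the other case being symmetric.

The set $\Gamma$ contains $(x_{t-1},a)$ and $p=(a,x_{t+1})$, but not $(a,a)$. By Lemma 3.3 with $b=a$, it contains no $(x,y)$ with $x\ge a\ge y$. So once the stock is at least $a$, it exceeds $a$ at all later dates. This gives $x_k>a$ for $k>t$. It also gives $x_j<a$ for $j<t$, since otherwise $x_t>a$. Thus $t$ is rising.

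Finally, a rising date and a falling date would order the stocks at those two dates in opposite ways. ||

**Theorem 4.1:** *Suppose there are no shocks.*

(i) *Every optimal program either converges to a point of $G$ or satisfies $x_t\in G$ for all large $t$.*

(ii) *For each $\varepsilon>0$ there is $N(\varepsilon)<\infty$ such that every optimal program, from every initial stock in $I$, has at most $N(\varepsilon)$ dates with $d(x_t,G)\ge\varepsilon$.*

*Proof:* By symmetry, suppose that the dates in Lemma 4.1 are rising.

(i) If there are infinitely many of them, $t_1<t_2<\cdots$, then $x_{t_k}\le x_t\le x_{t_{k+1}}$ for $t_k\le t\le t_{k+1}$. So $x_t$ converges to some $a$, and $(a,a)\in\Gamma$ because $\Gamma$ is closed.

(ii) The set $\{(x,y)\in\Gamma:d(x,G)\ge\varepsilon\}$ is compact and does not meet the diagonal. Hence $|y-x|\ge\eta$ on it, for some $\eta>0$. Let $1\le t<t'$ be two dates at which the distance to $G$ is at least $\varepsilon$. Both are rising, so $x_t+\eta\le x_{t+1}\le x_{t'}$. Counting date zero as well, we may take $N(\varepsilon)=2+K/\eta$. ||

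Either part implies the Mitra–Ray theorem. We next show that perpetual movement within $G$ is exceptional.

**Theorem 4.2:** *Suppose there are no shocks, $\ell=0$, and $f$ and $u$ are strictly increasing. There is a countable set $\Delta\subset(0,1)$, depending only on $f$, such that for $\delta\notin\Delta$ every optimal program converges to a stationary optimal stock.*

*Proof:* Consider the countably many closed intervals $J\subset I$ whose endpoints are rational or equal to $K$. Let $\Delta$ be the set of $\delta$ for which $\delta f(x)-x$ has two maximizers on some such $J$. Each maximizer $x$ gives a subgradient $f(x)$ of the convex function $\delta\mapsto\max_{x\in J}[\delta f(x)-x]$. Since $f$ is injective and a convex function has only countably many kinks, $\Delta$ is countable.

The limit of a convergent optimal program lies in $G$. So it suffices to show that $\delta\in\Delta$ whenever some optimal program fails to converge. By Theorem 4.1, such a program is eventually in $G$. Choose $w$ strictly between its lower and upper limits, and different from every $x_t$. There are arbitrarily late dates $t,t'$ with $x_t<w<x_{t+1}$ and $x_{t'+1}<w<x_{t'}$. Put

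$$a=\max(x_t,x_{t'+1}),\qquad b=\min(x_{t+1},x_{t'}).$$

Then $a<b$, and $(a,a),(b,b)\in\Gamma$ if the dates are late enough. Lemma 3.3 with $p=(x_t,x_{t+1})$ and $p'=(a,a)$ gives $(a,b)\in\Gamma$. With $p=(a,a)$ and $p'=(x_{t'},x_{t'+1})$ it gives $(b,a)\in\Gamma$.

Since all four pairs attain the maximum in (3.1),

$$u(f(a)-a)+u(f(b)-b)=u(f(a)-b)+u(f(b)-a).$$

The arguments on the left are interior points of $C=[f(a)-b,\,f(b)-a]\subset I$, and have the same sum as its endpoints. So the concave function $u$ meets its chord over $C$ at an interior point. It is therefore affine on $C$, with some slope $\kappa>0$.

Comparing $(a,a)$ with $(b,a)$ gives $V(b)-V(a)=\kappa[f(b)-f(a)]$. Comparing $(a,a)$ with $(a,b)$ gives $\delta[V(b)-V(a)]=\kappa(b-a)$. Hence

$$\delta f(a)-a=\delta f(b)-b. \tag{4.1}$$

Now let $e\in\{a,b\}$, and let $x\in I$ be such that $f(e)-x$ and $f(x)-e$ belong to $C$. The program $(e,x,e,e,\ldots)$ is feasible and is no better than $(e,e,e,\ldots)$. Since $u$ is affine on $C$,

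$$\delta f(x)-x\le\delta f(e)-e. \tag{4.2}$$

The requirement on $x$ is met for $e=a$ and all $x\in[a,b]$. By continuity it is also met, for either $e$, by all $x\in I$ near $e$. By (4.1) and (4.2), $a$ and $b$ both maximize $\delta f(x)-x$ on a neighborhood of $[a,b]$ in $I$. So $\delta\in\Delta$. ||

*Remark:* The oscillating optimal program in Section 6 of Mitra and Ray (1984) shows that exceptional discount factors do occur.

## 5. A General Stability Result for Stationary Shocks

With shocks, an optimal program may cross the same level repeatedly in both directions, and Lemma 4.1 is no longer available. We apply the lattice property to distributions instead. For a probability $\alpha$ on $I$ and $q\in(0,1)$, the *$q$-quantile* of $\alpha$ is $\min\{x:\alpha([0,x])\ge q\}$.

**Lemma 5.1:** *Let $m$ be a probability on a compact sublattice $L\subset I^2$, with marginals $\alpha$ and $\beta$. If $a$ and $b$ are the $q$-quantiles of $\alpha$ and $\beta$, then $(a,b)\in L$.*

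*Proof:* The points $a$ and $b$ belong to the supports of $\alpha$ and $\beta$. Since the projections of $L$ are compact, $L$ contains points $(a,y)$ and $(x,b)$.

For $\varepsilon>0$ we have $\alpha([0,a])\ge q>\beta([0,b-\varepsilon])$. So $L$ has a point whose first coordinate is at most $a$ and whose second exceeds $b-\varepsilon$. By compactness, it has a point $p$ with $p_1\le a$ and $p_2\ge b$. Exchanging the roles of the coordinates gives $p'\in L$ with $p'_1\ge a$ and $p_2'\le b$. Lemma 3.3 applies. ||

We shall twice use Mazur's lemma in the following form. If a sequence converges weakly in a Hilbert space, then for each $k$ some finite convex combination of its terms of index at least $k$ lies within $2^{-k}$ of the limit. In $L^2(P)$ these combinations converge a.s., and so do their conditional expectations given any fixed $\sigma$-field.

**Lemma 5.2:** *Let $m_n$ be $\mathcal F_0$-measurable random probabilities on $I^2$, with $m_n(\Gamma_0)=1$ a.s. and with marginals $\alpha_n,\beta_n$. Suppose that for each continuous $\chi:I\to\mathbb R$,*

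$$\int\chi\,d\beta_n-\Big(\int\chi\,d\alpha_n\Big)\circ\theta\to0\quad\text{weakly in }L^2(P). \tag{5.1}$$

*Then $E\int d(x,G)\,\beta_n(dx)\to0$.*

*Proof:* If not, pass to a subsequence along which these expectations are at least $\varepsilon>0$. Let $\langle\chi_j\rangle$ be dense in the unit ball of $C(I^2)$. The vectors $(2^{-j}\int\chi_j\,dm_n)_{j\geq 1}$ are bounded in the Hilbert sum of countably many copies of $L^2(P)$. Extract a weakly convergent subsequence and apply Mazur's lemma.

We obtain convex combinations $\bar m_k$ of the $m_n$, $n\ge k$, for which every $\int\chi_j\,d\bar m_k$ converges a.s. Thus, for almost every $\omega$, $\bar m_k(\omega)$ converges weakly to a probability $m(\omega)$. We may take $m$ to be $\mathcal F_0$-measurable. Let $\alpha,\beta$ be its marginals.

Since $\Gamma_0$ is closed, $m(\Gamma_0)=1$ a.s. Since $d(\cdot,G(\omega))$ is continuous and bounded by $K$,

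$$E\int d(x,G)\,\beta(dx)\ge\varepsilon. \tag{5.2}$$

The combinations $\bar m_k$ also satisfy (5.1). Passing to the limit for a countable dense set of functions $\chi$ gives $\beta=\alpha\circ\theta$ a.s.

Let $\xi_q(\omega)$ be the $q$-quantile of $\beta(\omega)$. It is $\mathcal F_0$-measurable, and jointly measurable in $(q,\omega)$. The $q$-quantile of $\alpha$ is a.s. $\xi_q\circ\theta^{-1}$. By Lemmas 3.2 and 5.1, $\xi_q$ satisfies (3.4). So it is a stationary optimal stock, and $d(\xi_q,G)=0$ a.s. Since $\beta(\omega)$ is the distribution of $\xi_q(\omega)$ when $q$ is uniform on $(0,1)$,

$$E\int d(x,G)\,\beta(dx)=\int_0^1Ed(\xi_q,G)\,dq=0.$$

This contradicts (5.2). ||

For $T\ge1$, define

$$e_T=\sup\ \frac1T\sum_{t=1}^TEd(x_t,G_t),$$

where the supremum is over all optimal programs from all initial stocks.

**Theorem 5.1:** *Under* (S.1), (F.1) *and* (U.1),

(i) $e_T\to0$ *as* $T\to\infty$;

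(ii) *every optimal program satisfies*

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^Td(x_t,G_t)=0\quad\text{a.s.}$$

*Proof:* (i) For each $T$, choose an optimal program that comes within $1/T$ of the supremum, and form its variables $z_t$. Let $m_T$ give mass $1/T$ to each of the points $(z_{t-1}\circ\theta^{-1},z_t)$, $1\le t\le T$. By (3.5), $m_T(\Gamma_0)=1$ a.s. The expression in (5.1) telescopes to $[\chi(z_T)-\chi(z_0)]/T$, which tends to zero uniformly. Lemma 5.2 and (3.6) give $e_T\to0$.

(ii) Fix $T$. Let $a_T$ be the essential supremum, over all optimal programs, of

$$E\Big[\frac1T\sum_{t=1}^Td(x_t,G_t)\,\Big|\,\mathcal F_0\Big].$$

By Lemma 3.1, following one optimal program on an event in $\mathcal F_0$ and another on its complement gives an optimal program. So this family of conditional expectations is closed under pairwise maxima. Hence $a_T$ is the increasing limit of a sequence of its members, and $Ea_T=e_T$.

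Now take any optimal program, and put

$$Y_k=\frac1T\sum_{t=kT+1}^{(k+1)T}d(x_t,G_t),\qquad k\ge0.$$

By Lemma 3.1, the program $\langle x_{kT+t}\circ\theta^{-kT}\rangle_{t\ge0}$ is optimal. Therefore

$$E[Y_k\mid\mathcal F_{kT}]\le a_T\circ\theta^{kT}\quad\text{a.s.}$$

The variables $Y_k-E[Y_k\mid\mathcal F_{kT}]$ are bounded martingale differences, so their averages tend to zero a.s. By Birkhoff's theorem for $\theta^T$, the averages of $a_T\circ\theta^{kT}$ converge a.s. to a variable with mean $e_T$. An incomplete final block does not affect the limit. Hence

$$E\Big[\limsup_{n\to\infty}\frac1n\sum_{t=1}^nd(x_t,G_t)\Big]\le e_T.$$

Let $T\to\infty$ and use (i). ||

*Remarks:* (i) For each $\varepsilon>0$, the dates with $d(x_t,G_t)\ge\varepsilon$ thus have density zero a.s. By the shift argument in the proof, $e_T$ also bounds the expected average distance over *any* $T$ consecutive dates after date zero.

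(ii) No smaller closed random set $G'$ has the property in the theorem. Applied to the program $\langle\xi^i\circ\theta^t\rangle$, that property gives $Ed(\xi^i,G')=0$. So $G\subset G'$ a.s.

The following example shows that the averages cannot be dropped. It has independent shocks, reversible investment, and strictly increasing production functions that vanish at zero.

**Example 5.1:** Let $K=16$, $\delta=1/2$, $u(c,r)=c$ and $\ell=0$. The shocks are independent, and equal $H$ or $L$ with probability $1/2$ each. Let $J$ be the continuous solution on $[0,1]$ of

$$J(x)=\frac{x}{16}+\frac14\Big[J(\min(4x,1))+J(x/4)\Big]. \tag{5.3}$$

The right side is a contraction that preserves the non-decreasing functions with values in $[0,1/8]$. So $J$ is such a function, and by (5.3) it is strictly increasing. Put $J^*=J(1)$, and set $J(y)=J^*$ for $y\ge1$. Note that $3J^*=1/4+J(1/4)$.

For $x\in[0,1]$, let $f(x,H)=4x$ and $f(x,L)=x/4$. For $x\in[1,4]$, let $f(x,H)=x+3$, and let $f(x,L)$ be the solution $y$ of

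$$y+J(y)=3J^*+3(x-1)-\tfrac12(x-1)(4-x).$$

For $x\in[4,16]$, let $f(x,r)=f(4,r)+(x-4)/2$. Both production functions are continuous and strictly increasing. They map $I$ into $I$, since $f(4,H)=7$ and $f(4,L)=9+2J^*$.

Put $V(x)=E[f(x,r_1)+J(f(x,r_1))]$. Substitution gives

$$\delta V(x)-x=\begin{cases}J(x),&0\le x\le1,\\ J^*-(x-1)(4-x)/8,&1\le x\le4,\\ J^*-3(x-4)/4,&4\le x\le16.\end{cases}$$

Hence $\max_{0\le x\le y}[y-x+\delta V(x)]=y+J(y)$, and $V$ solves the Bellman equation. Out of an output $y<4$, the only optimal stock is $\min(y,1)$. Out of $y\ge4$, the optimal stocks are $1$ and $4$. In particular, from a stock in $(0,1)$, $\log_4x_t$ moves as a simple symmetric random walk until the stock is set to $1$, which happens a.s.

We claim that $G=\{0,4\}$. The constants $0$ and $4$ are stationary optimal stocks, and any stationary optimal stock $\xi$ lies a.s. in $[0,1]\cup\{4\}$. If $P(0<\xi\le1)>0$, then $P(\xi=1)>0$ by the last observation and stationarity. By Kac's recurrence theorem, the return time to $\{\xi=1\}$ is then integrable over this event. But from $1$ the stock falls to $1/4$ with probability $1/2$, and the walk needs infinite expected time to climb one step. This contradiction proves the claim.

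The least optimal program from $1$ returns to $1$ infinitely often a.s. So *$d(x_t,G)$ does not tend to zero almost surely.*

Next, start from $4$, and use $g_-$ at dates $t_1<t_2<\cdots$ and $g_+$ at all other dates. Under $g_+$, a stock in $(0,1]\cup\{4\}$ a.s. reaches $4$ and stays there. We can therefore choose the $t_k$ successively so that $P(x_{t_k-1}=4)\ge1-1/k$. The resulting program is optimal, and $P(x_{t_k}=1)\to1$. So along it *$d(x_t,G)$ does not tend to zero in probability.*

## 6. Convergence in Probability when the Shocks are Markovian

The last program in Example 5.1 breaks ties according to the calendar. We now show that convergence in probability is restored for time-invariant monotone policies, under the following assumption.

(S.2) *The shocks form a Markov chain with transition probability $Q(r,\cdot)$ and stationary distribution $\mu$, and $Q^n(r,\cdot)\to\mu$ in total variation for every $r\in S$.*

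This holds for independent shocks, and for irreducible, aperiodic, positive recurrent chains on a countable set. More generally it holds for aperiodic positive Harris chains. The shocks need not be ordered in any way.

We use two consequences of (S.2). First, for every event $A$ and bounded random variable $\Phi$,

$$E[1_A\,\Phi\circ\theta^n]\to P(A)\,E\Phi. \tag{6.1}$$

This is immediate when $A$ and $\Phi$ depend on finitely many shocks, and follows in general by approximation. In particular, $\theta$ is ergodic.

Second, the chain is irreducible, with $\mu$ as a maximal irreducibility measure. By the existence theorem for small sets (Meyn and Tweedie (1993, Theorem 5.2.2)), there are a Borel set $C\subset S$, an integer $m\ge1$ and a non-zero measure $\nu$ such that

$$\mu(C)>0,\qquad Q^m(r,\cdot)\ge\nu\quad\text{for all }r\in C. \tag{6.2}$$

A *monotone policy* is a Borel map $g:I\times S\to I$ that is non-decreasing in its first argument. It need not be continuous. A sequence $\langle x_t\rangle$ *follows* $g$ if $x_0$ is $\mathcal F_0$-measurable and $x_{t+1}=g(x_t,r_{t+1})$ a.s. for all $t\geq 0$. The next lemma does not involve optimality.

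**Lemma 6.1:** *Assume* (S.2), *and let $\langle x_t\rangle$ follow a monotone policy $g$. If $\varphi:I\times S\to\mathbb R$ is bounded, Borel and non-decreasing in $x$, then*

$$E\varphi(x_{t+1},r_{t+1})-E\varphi(x_t,r_t)\to0.$$

*Proof:* Write $U_t=\varphi(x_t,r_t)$. If the assertion fails, there are $t_1<t_2<\cdots$ along which $EU_{t_i+1}-EU_{t_i}$ has a non-zero limit. We may assume that the limit is positive. Otherwise, replace $x_t$, $g(x,r)$ and $\varphi(x,r)$ by $K-x_t$, $K-g(K-x,r)$ and $-\varphi(K-x,r)$.

Passing to a subsequence, let $U_{t_i}\to Z$ and $U_{t_i+1}\to Z'$ weakly in $L^2(P)$. Then $EZ'>EZ$. So for some number $c$, the event

$$A=\{Z<c<Z'\}$$

has positive probability. We shall show that $E[1_AU_t]$ converges as $t\to\infty$. This yields $E[1_AZ]=E[1_AZ']$, which is impossible.

We begin by trapping the stock, on $A$, between two thresholds. Define

$$\varphi_0=\varphi,\qquad\varphi_{j+1}(x,r)=\int\varphi_j(g(x,r'),r')\,Q(r,dr').$$

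Each $\varphi_j$ is non-decreasing in $x$, and $E[U_t\mid\mathcal F_n]=\varphi_{t-n}(x_n,r_n)$ for $t\ge n\geq 0$. Apply Mazur's lemma to the pairs $(U_{t_i},U_{t_i+1})$, and let $w_{ki}$, $i\ge k$, be the weights of the $k$-th combination. For $n\ge0$, put

$$\psi_n(x,r)=\limsup_{k\to\infty}\sum_{i\ge k}w_{ki}\,\varphi_{t_i-n}(x,r).$$

This function is Borel and non-decreasing in $x$. The same weights serve for $Z$ and for $Z'$, so for $n\ge1$,

$$E[Z\mid\mathcal F_n]=\psi_n(x_n,r_n),\qquad E[Z'\mid\mathcal F_n]=\psi_{n-1}(x_n,r_n)\quad\text{a.s.}$$

These martingales converge a.s. to $Z$ and $Z'$. Hence there is a random $N\geq 1$, a.s. finite on $A$, such that $\psi_n(x_n,r_n)<c<\psi_{n-1}(x_n,r_n)$ for $n\ge N$. Define

$$y_n(r)=\sup\{x\in I:\psi_n(x,r)\le c\},$$

with $\sup\emptyset=0$, and set $y_n=0$ for $n<0$. The supremum may be restricted to rational $x$, so $y_n$ is Borel. Almost surely on $A$,

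$$y_{n-1}(r_n)\le x_n\le y_n(r_n)\qquad\text{for }n\ge N. \tag{6.3}$$

Next, we show that $y_n(r)$ is eventually non-decreasing in $n$ for a set of shocks $r$ of positive measure. Let $B_n=\{r:y_{n-1}(r)>y_n(r)\}$. By (6.3), a.s. on $A$ only finitely many of the events $\{r_n\in B_n\}$ occur. Apply Lévy's conditional Borel–Cantelli lemma along each residue class modulo $m$. It gives $\sum_nQ^m(r_n,B_{n+m})<\infty$ a.s. on $A$. With $b_n=\nu(B_{n+m})$, (6.2) then yields

$$\sum_nb_n1_C(r_n)<\infty\quad\text{a.s. on }A.$$

Suppose that $\sum_nb_n=\infty$. Then the averages $\sum_{n\le T}b_n1_C(r_n)\big/\sum_{n\le T}b_n$, which lie in $[0,1]$, tend to zero a.s. on $A$. But by (6.1) their integrals over $A$ tend to $P(A)\mu(C)>0$. This contradiction shows that $\sum_n\nu(B_n)<\infty$.

Let $D$ be the set of shocks that belong to only finitely many $B_n$. By the Borel–Cantelli lemma, $\nu(D)=\nu(S)>0$. Hence

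$$\mu(D)=\int Q^m(r,D)\,\mu(dr)\ge\mu(C)\,\nu(D)>0.$$

Finally, we go back to the most recent shock in $D$. By ergodicity, $\tau=\min\{j\ge0:r_{-j}\in D\}$ is a.s. finite. Start from a stock $x$ at date $-\tau(\omega)$, and follow $g$ along the shocks of $\omega$ up to date zero. Let $\Phi(x,\omega)$ be the value of $\varphi$ at the resulting stock and the shock $r_0$. It is non-decreasing in $x$. Put

$$\Phi_t(\omega)=\Phi\big(y_{t-\tau}(r_{-\tau}),\omega\big).$$

Since $r_{-\tau}\in D$, the bounded sequence $\Phi_t$ is a.s. eventually non-decreasing. So it converges a.s., and in $L^1$, to some $\Phi_\infty$.

Let $n(t)=t-\tau\circ\theta^t$, the last date up to $t$ with a shock in $D$. On $A\cap\{n(t)\ge N\}$ we have $U_t=\Phi(x_{n(t)},\theta^t\omega)$. On this event, (6.3) at date $n(t)$ gives

$$\Phi_{t-1}\circ\theta^t\le U_t\le\Phi_t\circ\theta^t.$$

Since $\tau\circ\theta^t$ has the distribution of $\tau$, we have $P(A\cap\{n(t)<N\})\to0$. Using (S.1) and the $L^1$ convergence of $\Phi_t$, we obtain

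$$E\big[1_A\,|U_t-\Phi_\infty\circ\theta^t|\big]\to0.$$

By (6.1), $E[1_AU_t]\to P(A)\,E\Phi_\infty$, which is the convergence we needed. ||

**Theorem 6.1:** *Assume* (S.2). *If an optimal program follows a monotone policy, then*

$$Ed(x_t,G_t)\to0\quad\text{as }t\to\infty.$$

*In particular, this holds for the least and the greatest optimal programs from any initial stock.*

*Proof:* Let $m_t$ be the unit mass at $(z_{t-1}\circ\theta^{-1},z_t)$. By (3.5), (3.6) and Lemma 5.2, it suffices to show that $\chi(z_t)-\chi(z_{t-1})\to0$ weakly in $L^2(P)$ for each continuous $\chi$.

By polynomial approximation, we may take $\chi(x)=x^k$, which is non-decreasing on $I$. The differences are uniformly bounded and $\mathcal F_0$-measurable. So it is enough to test them against bounded non-negative Borel functions $w(r_{-j},\ldots,r_0)$. For $t\ge j$, stationarity and the Markov property give

$$E[w(r_{-j},\ldots,r_0)\chi(z_t)]=E[w(r_{t-j},\ldots,r_t)\chi(x_t)]=E\varphi(x_{t-j},r_{t-j}).$$

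Here $\varphi(x,r)$ is the expectation of $w(r_0,\ldots,r_j)\chi(x_j)$ when the shocks start from $r_0=r$ and the stock follows the policy from $x_0=x$. This function is bounded, Borel and non-decreasing in $x$. Lemma 6.1 now gives the required convergence.

Under (S.2), the contraction (3.1)–(3.2) preserves the functions that depend on a history only through its last shock. So $V$, $g_-$ and $g_+$ have this property. By Lemma 3.2, $g_-$ and $g_+$ are monotone policies. ||

**Corollary 6.1:** *Suppose that the shocks are independent, $\ell=0$, and $u$ is strictly concave and does not depend on $r$. Suppose also that $f(0,r)=0$ for all $r$, and that the distribution of $f(x,r_1)$ has no atoms when $x>0$. Then $Ed(x_t,G_t)\to0$ along every optimal program.*

*Proof:* Here $V$ does not depend on the history. The stock chosen out of an output $y$ maximizes $u(y-x)+\delta V(x)$ over $[0,y]$. For distinct outputs, strict concavity makes (3.3) strict. So if $y<y'$, no maximizer for $y$ exceeds a maximizer for $y'$.

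The open intervals between the least and the greatest maximizers are therefore disjoint for different outputs. Thus only countably many outputs have more than one maximizer, and zero is not among them. With probability one, $f(x_t,r_{t+1})$ avoids these outputs for all $t$. Every optimal program then coincides a.s. with the least one, and Theorem 6.1 applies. ||

Our last example marks two limits of Theorem 6.1. In it the constraint $\ell$ always binds, so the optimal program can be read off directly.

**Example 6.1:** Let $S=[0,1)$, and let $s(r)=1$ for $r<1/2$ and $s(r)=-1$ otherwise. Let $K=2$ and $u(c,r)=c^{1/2}$. Writing $\bar x=\min(x,1)$, put

$$\ell(x,r)=\frac{e^{s(r)}\bar x}{1-\bar x+e^{s(r)}\bar x},\qquad f(x,r)=\ell(x,r)+1.$$

Consumption is at most $1$, with equality exactly when $x_{t+1}=\ell(x_t,r_{t+1})$. So this rule gives the unique optimal program, and it is a monotone policy. For stocks in $(0,1)$, with $\lambda(x)=\log[x/(1-x)]$, it reads

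$$\lambda(x_{t+1})=\lambda(x_t)+s(r_{t+1}). \tag{6.4}$$

We consider two processes of uniformly distributed shocks. In case (a) they are independent. In case (b), $r_{t+1}=r_t+\gamma \pmod 1$, with $\gamma$ irrational.

In both cases $\theta$ is ergodic and does not have the eigenvalue $-1$. A stationary optimal stock $\xi$ lies in $[0,1]$, and the events $\{\xi=0\}$, $\{\xi=1\}$ and $\{0<\xi<1\}$ are invariant. If the last had probability one, (6.4) would make $\exp(i\pi\lambda(\xi))$ an eigenfunction with eigenvalue $-1$. So the constants $0$ and $1$ are the only stationary optimal stocks, and $G=\{0,1\}$. Take $x_0=1/2$.

In case (a), $\lambda(x_t)$ is a simple symmetric random walk. For $0<\varepsilon<1/2$, both $P(x_t<\varepsilon)$ and $P(x_t>1-\varepsilon)$ tend to $1/2$. The program approaches $G$ in probability, but it approaches neither stationary program. Thus the convergence to a single steady state that strict concavity yields without shocks (Mitra and Ray (1984, Theorem 5.1)) does not extend to the present model.

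In case (b), we use the Denjoy–Koksma inequality (see Herman (1979)). Let $q$ be the denominator of a continued fraction convergent of $\gamma$. The inequality states that the sum of a mean-zero function over $q$ consecutive points of an orbit is at most its total variation on the circle, in absolute value. The variation of $s$ is $4$, so $|\lambda(x_q)|\le4$. Hence $d(x_q,G)\ge1/(1+e^4)$ a.s. along an infinite deterministic sequence of dates. These shocks form an ergodic Markov chain, so the convergence required in (S.2) cannot be weakened to ergodicity.
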